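\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}

\title{Confinement and Neural Collapse in Jointly Trained Distance Heads under Softmax Cross-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance head scores a feature by its smoothed Euclidean distance to one prototype per class. Where does training take the features when the prototypes are learned as well? We study gradient flow on the prototypes and on $n$ unconstrained features in $\R^d$, for $K$ classes of arbitrary sizes and without weight decay. If the total cross-entropy ever falls below $\log2$, every feature stays within a bounded distance of its own prototype, while the prototypes separate like $\log t$. With an arbitrarily weak compactness term and $d\ge K-1$, almost every initialization leads to neural collapse. The limiting shape is a regular simplex however imbalanced the classes are, and all its edges have the same length up to a bounded error. For cross-entropy alone, the same holds on almost every trajectory that passes below $\log2$ and on which each class keeps a positive share of the loss. The last condition is not needed if $K\le6$ or $d\ge n+K-1$. The proofs rest on a monotone scatter matrix and a sharp trace inequality for stressed sphere packings.
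\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier that rejects features far from every class prototype is useful only if training leaves the known features near their prototypes. Softmax cross-entropy gives no obvious reason for this. Take two distinct, frozen prototypes and use the negative smoothed distances as logits. The loss of a feature is then bounded and has no critical point, so gradient flow carries the feature out of every ball. We show that learning the prototypes reverses this conclusion, and we determine the geometry that training produces.

Gerek \cite{gerek} recently analysed conic heads, whose scores are
$\langle w_k,z-a_k\rangle+\alpha_k\|z-a_k\|_\varepsilon$ with
$\|u\|_\varepsilon=(\|u\|^2+\varepsilon^2)^{1/2}$. They are the Euclidean relatives of the polyhedral conic classifiers used in open set recognition \cite{cevikalp}. He proved that, for a fixed head, the loss of a class is coercive exactly when its asymptotic margin is negative, and that this cannot hold for all classes at once. His question of what keeps the known features in their acceptance regions is therefore a question about training. We answer it for the heads of this family with zero axes and a common aperture,
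\begin{equation}
g_k(z)=\alpha\|z-a_k\|_\varepsilon,\qquad \alpha,\varepsilon>0\text{ fixed},
\label{eq:head}
\end{equation}
which we call distance heads.

As in the unconstrained features model \cite{mixon,fang}, the features $z_1,\dots,z_n\in\R^d$ are free variables. Their labels are $y_i\in[K]=\{1,\dots,K\}$, where $K\ge2$ and class $k$ has $n_k\ge1$ samples. Features and prototypes follow the gradient flow of
\begin{equation}
\cL=L+\frac\lambda2\sum_i\|z_i-a_{y_i}\|^2,\qquad
L=\sum_i\ell_{y_i}(z_i),\qquad
\ell_k(z)=\log\Bigl(1+\sum_{j\ne k}e^{g_k(z)-g_j(z)}\Bigr).
\label{eq:loss}
\end{equation}
The case $\lambda=0$ is plain cross-entropy. For $\lambda>0$ the second term is the compactness term of centre and prototype learning \cite{wen,yangcpl}. In both cases the infimum of $\cL$ is zero and is approached only at infinity.

\subsection{Main results}

We say that a trajectory \emph{collapses} if, for some $c>0$ and as $t\to\infty$,
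\begin{equation}
\begin{aligned}
&\cL\asymp1/t, &&\|a_k-a_j\|=\alpha^{-1}\log t+O(1)\quad(k\ne j),\\
&\|z_i-a_{y_i}\|=O(1),\qquad &&\|z_i-z_{i'}\|=O(t^{-c})\quad(y_i=y_{i'}).
\end{aligned}
\label{eq:collapse}
\end{equation}
This is a quantitative form of neural collapse \cite{papyan}. The variability within each class vanishes, even without normalization. After centring at the mean of the prototypes and dividing by $\log t$, the class means and the prototypes agree and form a simplex equiangular tight frame, up to an error $O(1/\log t)$.

Theorem~\ref{thm:confine} shows that cross-entropy alone confines the features. In every dimension, and on every trajectory along which $L$ falls below $\log2$, the distances $\|z_i-a_{y_i}\|$ remain bounded while the prototypes move apart. One threshold on the scores, independent of time, then gives bounded acceptance regions that contain all training features of their classes and are eventually disjoint.

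Theorem~\ref{thm:collapse} determines the limiting geometry when $d\ge K-1$. For every $\lambda>0$ and all class sizes, almost every initialization collapses. Nothing is assumed about the scale of the initialization or about the loss becoming small. The bound on $d$ is optimal, and an exceptional set is unavoidable, since a configuration never leaves its initial affine hull. For $\lambda=0$, almost every trajectory that passes below $\log2$ collapses if $K\le6$ or $d\ge n+K-1$. For the remaining $K$ and $d$, almost every such trajectory collapses if and only if each class keeps a share of the loss bounded away from zero.

The main step is that the between-class scatter matrix minus the within-class scatter matrix is eventually nondecreasing. Once this matrix has $K-1$ positive eigenvalues, a geometric inequality (Theorem~\ref{thm:trace}) shows that any limiting shape other than the regular simplex would make a determinant grow faster than the size of the configuration allows.

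\subsection{Related work and notation}

The closest results concern the affine head. With weight decay, its landscape on balanced classes is benign and its minimizers are collapsed \cite{zhu}. Without weight decay, Ji \emph{et al.} \cite{ji}, building on Lyu and Li \cite{lyu}, proved that once the loss is below $\log2$ every limit direction is a Karush--Kuhn--Tucker point of a margin problem. Such points need not be collapsed. Garrod, Keating and Thrampoulidis \cite{garrod} proved convergence to neural collapse for balanced classes, $K$ a power of two and Hadamard initializations, which form a null set. They studied the effect of depth in \cite{garrod2}. Their Lyapunov function is a normalized log-determinant, and a log-determinant plays a related role below. The standard theorems on saddle avoidance \cite{lee} concern finite critical points and do not apply to diverging trajectories, although we use the classical invariant cones that underlie them.

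A second line of work concerns class imbalance. For the affine head, imbalance deforms the optimal simplex \cite{thrampoulidis} and can merge minority classes \cite{fang}. A symmetric optimum can be restored by freezing the classifier at a simplex \cite{yangetf} or by changing the loss \cite{kini,li}. In the present work the prototypes start anywhere, all samples have the same weight, and the regular simplex is shown to be the limit of the dynamics.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The index $i$ denotes a sample, and a sum over $i,j$ runs over the pairs with $j\ne y_i$. Positive constants $c,C$ may change from line to line and may depend on the trajectory unless stated otherwise, and $x\asymp y$ means $cx\le y\le Cx$. Section~\ref{sec:setting} puts the flow in linear form, Section~\ref{sec:geometry} studies its possible limiting shapes, and Sections~\ref{sec:confine} and~\ref{sec:collapse} prove the two main theorems.

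\section{Setting and linear form of the flow}
\label{sec:setting}

Multiplying all points and $\varepsilon$ by $\alpha$, time by $\alpha^2$ and $\lambda$ by $\alpha^{-2}$ reduces \eqref{eq:loss} to $\alpha=1$, which we assume in all proofs. The prototype and the features of class $k$ form a \emph{group} of $m_k=n_k+1$ points, whose mean we call $b_k$. All $m=n+K$ points are the rows of $U\in\R^{m\times d}$. The function $\cL$ is smooth and has a bounded Hessian, so the flow $\dot U=-\nabla\cL(U)$ consists of diffeomorphisms. It commutes with rigid motions and conserves the mean of the rows. We take this mean to be zero, and null sets refer to the resulting space of dimension $(m-1)d$.

Put
\[
\xi_i=z_i-a_{y_i},\qquad \nu_{ik}=\|z_i-a_k\|_\varepsilon,\qquad u_{ik}=\frac{z_i-a_k}{\nu_{ik}},\qquad \nu_i=\nu_{iy_i},\qquad u_i=u_{iy_i}.
\]
Let $\mu_{ij}=\nu_{ij}-\nu_i$ be the margin of sample $i$ against class $j$, and let $p_{ij}$ be the softmax probability of $j$ at $z_i$. The flow reads
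\begin{equation}
\dot z_i=\sum_{j\ne y_i}p_{ij}(u_{ij}-u_i)-\lambda\xi_i,\qquad
\dot a_k=\sum_{y_i=k}\Bigl(\sum_{j\ne k}p_{ij}u_i+\lambda\xi_i\Bigr)-\sum_{y_i\ne k}p_{ik}u_{ik}.
\label{eq:flow}
\end{equation}
For $v\in\R^m$, let $v_i$ denote the entry of feature $i$ and $v^k$ that of prototype $k$. Then \eqref{eq:flow} is $\dot U=AU$, where the symmetric matrix $A=A(U)$ is defined by
\begin{equation}
v^{\T}Av=\sum_{i,j}p_{ij}\Bigl[\frac{(v_i-v^j)^2}{\nu_{ij}}-\frac{(v_i-v^{y_i})^2}{\nu_i}\Bigr]-\lambda\sum_i(v_i-v^{y_i})^2 .
\label{eq:A}
\end{equation}

The vectors of $\R^m$ with zero sum split orthogonally as $\cE\oplus\cF$. Here $\cE$, of dimension $K-1$, consists of those that are constant on each group, and $\cF$ of those that sum to zero on each group. By \eqref{eq:A}, the form $A$ is always nonnegative on $\cE$. We write $v=v_\cE+v_\cF$, and $v_{(k)}$ for the part of $v_\cF$ supported on group $k$. Then
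\begin{equation}
\|v_{(k)}\|^2\le\sum_{y_i=k}(v_i-v^k)^2\le m_k\|v_{(k)}\|^2 .
\label{eq:star}
\end{equation}
The same notation applies to matrices, column by column, and we abbreviate $X=U_\cE$ and $Y=U_\cF$. Thus $X^{\T}X$ and $Y^{\T}Y$ are the scatter matrices between and within the groups.

\section{Geometry of the limiting shapes}
\label{sec:geometry}

An \emph{equilibrium} consists of points $x_1,\dots,x_K\in\R^d$ and symmetric weights $\omega_{kj}\ge0$, $k\ne j$, such that
\begin{equation}
m_kx_k=\sum_{j\ne k}\omega_{kj}(x_k-x_j),\qquad
\|x_k-x_j\|\ge1,\quad\text{with equality if }\omega_{kj}>0 .
\label{eq:equil}
\end{equation}
It is a packing of balls of unit diameter whose contact forces drive a uniform dilation. The normalized group means will accumulate only at equilibria. There are many of these, such as chains and, for equal class sizes, regular polygons. The quantity
\[
\Theta(\omega)=\sum_{k<j}\omega_{kj}\Bigl(\frac1{m_k}+\frac1{m_j}\Bigr)
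\]
singles out the regular simplex among them.

\begin{theorem}[Trace inequality]\label{thm:trace}
For all positive $m_1,\dots,m_K$, every equilibrium satisfies $\Theta(\omega)\ge K-1$. If equality holds, then $\|x_k-x_j\|=1$ for all $k\ne j$.
\end{theorem}

\begin{proof}
Define a $K\times K$ matrix by $N_{kj}=\omega_{kj}/m_k$ for $j\ne k$ and $N_{kk}=1-\sum_{j\ne k}N_{kj}$. Its rows sum to one, $\sum_jN_{kj}x_j=0$ by \eqref{eq:equil}, and $\Theta=K-\tr N$. Let $E_{jl}=\|x_j-x_l\|^2-1$ for $j\ne l$, and let $E_{jj}=0$. The entries of $E$ are nonnegative, and $(NE)_{kk}=0$ because positive weights occur only at distance one. Computing $\sum_jN_{kj}\|x_j-x_l\|^2$ in two ways gives, for all $k$ and $l$,
\[
1-N_{kl}+(NE)_{kl}=\sum_jN_{kj}\|x_j\|^2+\|x_l\|^2 .
\]
The right-hand side is a function of $k$ plus a function of $l$. Adding the equations for $(k,l)$ and $(l,k)$ and subtracting those for $(k,k)$ and $(l,l)$ therefore gives
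\begin{equation}
N_{kl}+N_{lk}=N_{kk}+N_{ll}+(NE)_{kl}+(NE)_{lk}.
\label{eq:four}
\end{equation}
Let $I=\{k:N_{kk}\ge0\}$. If $I$ is empty, then $\tr N<0$. Otherwise the rows of $N$ indexed by $I$ are probability vectors, and summing \eqref{eq:four} over $I\times I$ yields
\[
|I|\ \ge\ \sum_{k,l\in I}N_{kl}\ =\ |I|\sum_{k\in I}N_{kk}+\sum_{k,l\in I}(NE)_{kl}\ \ge\ |I|\tr N .
\]
Hence $\tr N\le1$. Equality forces $I=[K]$ and $NE=0$. In that case choose $k$ with $N_{kk}>0$. By \eqref{eq:four} and the symmetry of $\omega$, every entry of row $k$ of $N$ is positive, so $NE=0$ gives $E=0$.
\end{proof}

The bound is attained by the regular simplex with $\sum_km_kx_k=0$ and $\omega_{kj}=m_km_j/m$.

We call class $k$ \emph{idle} in an equilibrium if $\omega_{kj}=0$ for all $j$. An idle class sits at the origin. For seven classes of equal size, the centre of a regular hexagon is an example, and there is no smaller one.

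\begin{proposition}[Idle classes]\label{prop:idle}
If $K\le6$, no equilibrium has an idle class.
\end{proposition}

\begin{proof}
If one class is idle, all other points have norm at least one. Let $\Gamma$ be a connected component, among these other classes, of the graph with edges $\omega_{kj}>0$. Summing \eqref{eq:equil} gives $\sum_{k\in\Gamma}m_kx_k=0$, so $2\le|\Gamma|\le5$. Put $e_k=x_k/\|x_k\|$. Adjacent vertices subtend an angle of at most $\pi/3$ at the origin. Thus $\langle e_k,e_j\rangle\ge\frac12$ at graph distance one and $\langle e_k,e_j\rangle\ge-\frac12$ at graph distance two. We obtain a contradiction by finding a vector whose inner products with the $e_k$, $k\in\Gamma$, are nonnegative and not all zero.

If some edge $\{k,j\}$ has an endpoint adjacent to each remaining vertex, take $e_k+e_j$. Otherwise $\Gamma$ has five vertices, all of degree at most two. If it is a cycle, take $\sum_{k\in\Gamma}e_k$. If it is a path, \eqref{eq:equil} shows that each end has the same direction as its neighbour, and we take the direction of the middle vertex.
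\end{proof}

\section{Softmax cross-entropy and confinement}
\label{sec:confine}

We say that a trajectory \emph{separates} if $\cL\to0$. It is convenient to use the smoothed margin $f$ and a new time $s$, defined by
\[
f=-\log(e^{\cL}-1),\qquad dt=(1+e^f)\,ds .
\]
A prime denotes $d/ds$. Then $U'=\nabla f$ and $f'=\|U'\|^2$. We put $R=\|U\|$, $q_{ij}=(1+e^f)p_{ij}$ and $B=(1+e^f)A$, so that $U'=BU$. By \eqref{eq:A},
\begin{equation}
RR'=\sum_{i,j}q_{ij}\Bigl(\mu_{ij}+\frac{\varepsilon^2}{\nu_i}-\frac{\varepsilon^2}{\nu_{ij}}\Bigr)-\lambda(1+e^f)\sum_i\|\xi_i\|^2 .
\label{eq:virial}
\end{equation}
The use of $f/R$ as a monotone quantity in the next two proofs follows Lyu and Li \cite{lyu}.

\begin{proposition}[Separation]\label{prop:sep}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] If $\lambda=0$, a trajectory separates if and only if $L<\log2$ at some time.
\item[(b)] If $\lambda>0$, almost every trajectory separates.
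\end{enumerate}
\end{proposition}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:sep}. In (a), necessity is clear. Once $L<\log2$, we have $f>0$, and $e^{-\mu_{ij}}\le e^L-1$ gives $\mu_{ij}\ge f$. In particular $\nu_{ij}>\nu_i$. Since $1+e^f=(1-e^{-L})^{-1}$ and $x\mapsto1-e^{-x}$ is subadditive, $\sum q_{ij}\ge1$. Thus $RR'\ge f$ by \eqref{eq:virial}, and $f'\ge R'^2\ge R'f/R$. So $f/R$ is nondecreasing and $f'\ge(f/R)^2\ge c$. If $f$ were bounded, $s$ would tend to infinity with $t$, contradicting $f'\ge c$.
\end{proof}

\begin{theorem}[Confinement]\label{thm:confine}
Let $d\ge1$ and $\lambda\ge0$. On every separating trajectory,
\[
\sup_{t\ge0}\max_i\|z_i-a_{y_i}\|<\infty,\qquad
\min_{k\ne j}\|a_k-a_j\|=\alpha^{-1}\log t+O(1),\qquad \cL\asymp1/t .
\]
\end{theorem}

The proof has three steps. We show that the motion is mostly radial, then that the offsets $\xi_i$ are small compared with $R$, and finally that they are bounded.

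\begin{lemma}[Radial growth]\label{lem:growth}
On a separating trajectory, $s\to\infty$ and the following hold for large $s$.
\begin{enumerate}
\item[(a)] If $\lambda>0$, then $\|Y\|=O(L)$.
\item[(b)] $q_{ij}\asymp e^{f-\mu_{ij}}$, $\sum q_{ij}\to1$, $\min\mu_{ij}=f+O(1)$, and $U'$ is bounded.
\item[(c)] There is $\gamma>0$ with $R\sim\gamma s$ and $f\sim\gamma^2s$. Moreover $f=\log t+O(1)$.
\item[(d)] There is a set $G$ of times, whose complement in $[1,\infty)$ has finite measure for $ds/s$, such that $U'-\gamma^2U/f\to0$ along $G$. Every limit point of $U/f$ is a limit along $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|\nabla L\|\le C\sum p_{ij}\le CL$, so \eqref{eq:star} gives $\frac d{dt}\|Y\|\le CL-\lambda\|Y\|$ wherever $Y\ne0$. Also $\dot U\to0$, whence $|\dot L|=o(L)$. The ratio $w=\|Y\|/L$ therefore satisfies $\dot w\le C-(\lambda-o(1))w$ and is bounded.

(b) By (a), $\cL=L+O(L^2)$ for every $\lambda\ge0$. Expanding \eqref{eq:loss} for small $L$ gives
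\[
q_{ij}=e^{f-\mu_{ij}}\bigl(1+O(e^{-f})\bigr),\qquad \sum_{i,j}q_{ij}=1+O(e^{-f}).
\]
Together with (a), these imply (b). Since $\mu_{ij}\le2R$ and $f\to\infty$, we get $R\to\infty$ and hence $s\to\infty$.

(c) The function $xe^{-x}$ is bounded on $[-C,\infty)$, so \eqref{eq:virial} gives $RR'=f+O(1)$. Choose a constant $C_0$ such that $\tilde f=f-C_0$ satisfies $0<\tilde f\le RR'$ for large $s$. With $h=\|U'\|^2-R'^2\ge0$,
\[
\Bigl(\log\frac{\tilde f}R\Bigr)'=\frac{\|U'\|^2}{\tilde f}-\frac{R'^2}{RR'}\ge\frac h{\tilde f}.
\]
The bounded ratio $\tilde f/R$ thus increases to some $\gamma>0$. It follows that $R'\to\gamma$, $R\sim\gamma s$, $f\sim\gamma^2s$ and $\int^\infty h\,ds/s<\infty$. Since $c\le f'\le C$, integrating $dt=(1+e^f)\,ds$ gives $t\asymp e^f$.

(d) Let $\theta(s)^2=s^{-1}+\int_s^\infty h(\sigma)\,d\sigma/\sigma$ and $G=\{s:h(s)\le\theta(s)\}$. The complement has finite measure because $h/(s\theta)\le-2\theta'$. Along $G$,
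\[
\|U'-\gamma U/R\|^2=h+(R'-\gamma)^2\to0,
\]
and $f/R\to\gamma$ gives the first claim. Every large $s$ is within $o(s)$ of $G$, and $(U/f)'=O(1/s)$, which gives the second.
\end{proof}

\begin{lemma}[Features follow their prototypes]\label{lem:attach}
On a separating trajectory with $\lambda=0$, we have $\xi_i=o(s)$ for every $i$.
\end{lemma}

\begin{proof}
Take a limit point of $U/f$ along $G$, and pass to a subsequence on which all $q_{ij}$ and $u_{ik}$ converge. In this proof $z_i,a_k,q_{ij},u_{ik}$ denote the limits, and $q_i=\sum_jq_{ij}$. Then $\|u_{ik}\|\le1$ and $z_i-a_k=\|z_i-a_k\|u_{ik}$. By Lemma~\ref{lem:growth},
\begin{equation}
\gamma^2z_i=\sum_{j\ne y_i}q_{ij}(u_{ij}-u_i),\qquad
\gamma^2a_k=\sum_{y_i=k}q_iu_i-\sum_{y_i\ne k}q_{ik}u_{ik}.
\label{eq:kkt}
\end{equation}
Each feature of class $k$ lies in
\[
\Omega_k=\{z:\|z-a_j\|\ge1+\|z-a_k\|\text{ for all }j\ne k\},
\]
with equality for the index $j$ if $q_{ij}>0$. By the triangle inequality, $a_k\in\Omega_k$ as well.

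Let $y_i=k$ and $q_{ij}>0$. The function $\|z-a_j\|^2-\|z-a_k\|^2-2\|z-a_k\|-1$ is concave, is nonnegative on $\Omega_k$ and vanishes at $z_i$. It has the supergradient $2(1+\|z_i-a_k\|)(u_{ij}-u_i)$ at $z_i$. Hence $\langle u_{ij}-u_i,z-z_i\rangle\ge0$ on $\Omega_k$, and \eqref{eq:kkt} gives, for every sample $i$ of class $k$,
\begin{equation}
\langle z_i,z-z_i\rangle\ge0\qquad(z\in\Omega_k).
\label{eq:vi}
\end{equation}
Adding this inequality for two features of class $k$ shows that they coincide.

Call class $k$ detached if its common feature $z$ differs from $a_k$, and let $e_k$ be the direction of $z-a_k$. Applying \eqref{eq:vi} to the point $a_k$ gives $\langle z,e_k\rangle\le0$, so $\langle a_k,e_k\rangle<0$. The second equation of \eqref{eq:kkt} then gives
\[
\sum_{y_i=k}q_i<\sum_{y_i\ne k}q_{ik}\langle u_{ik},e_k\rangle .
\]
Consider a term with $q_{ik}>0$ whose class $j=y_i$ is not detached. Then $\|a_j-a_k\|=1$ and $u_{ik}=a_j-a_k$. The condition $z\in\Omega_k$ forces equality in the triangle inequality for $a_j,a_k,z$, so $e_k=-u_{ik}$ and the term is negative. Thus $\sum_{y_i=k}q_i$ is strictly less than the sum of $q_{ik}$ over the samples $i$ of the other detached classes. If there were detached classes, summing over them would make the total of $q_i$ over their samples strictly less than itself. So no class is detached at any limit point.
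\end{proof}

From now on we write
\[
D_{kj}=\|b_k-b_j\|,\quad e_{kj}=\frac{b_k-b_j}{D_{kj}},\quad
Q_{kj}=\sum_{y_i=k}q_{ij}+\sum_{y_i=j}q_{ik},\quad Q_k=\sum_{j\ne k}Q_{kj}.
\]
The last two lemmas give $D_{kj}\asymp s$.

\begin{proof}[Proof of Theorem~\ref{thm:confine}]
By Lemma~\ref{lem:growth}, it suffices to bound $Y$ when $\lambda=0$. Let $\sigma_k=\|U_{(k)}\|$, which is $o(s)$. Since $U'=\sum q_{ij}\nabla\mu_{ij}$, we have $\frac12(\sigma_k^2)'=\sum_{j\ne k}T_{kj}$, where
\[
T_{kj}=\Bigl\langle\sum_{y_i=k}q_{ij}\nabla\mu_{ij}+\sum_{y_i=j}q_{ik}\nabla\mu_{ik},\ U_{(k)}\Bigr\rangle .
\]
We claim that there are constants $0<c_1<C_1$ such that, for large $s$,
\begin{equation}
|T_{kj}|\le C_1Q_{kj}\sigma_k,\qquad
T_{kj}+T_{jk}\le Q_{kj}\bigl(C_1-c_1(\sigma_k+\sigma_j)\bigr).
\label{eq:pair}
\end{equation}
The first bound is immediate. For the second, fix $k,j$ and put $\sigma=\sigma_k+\sigma_j$. For a sample $i$ of either class, let $\mu_i$ and $q_i$ be its margin and weight against the other class. Put $x_i=\langle e_{kj},\xi_i\rangle$ if $y_i=k$ and $x_i=\langle e_{jk},\xi_i\rangle$ if $y_i=j$, and define
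\[
\delta_i=x_i-\|\xi_i\|-\sum_{i'}\frac{x_{i'}}{m_{y_{i'}}},
\]
where sums run over the samples of the two classes. If $y_i=k$, then $z_i-a_j=D_{kj}e_{kj}+w$ with $\|w\|\le\sigma=o(D_{kj})$. Since $a_k-b_k=-\sum_{y_{i'}=k}\xi_{i'}/m_k$, and likewise for $j$, we have $\langle e_{kj},w\rangle=\delta_i+\|\xi_i\|$. Moreover $u_{ij}=e_{kj}+o(1)$ and $\langle\nabla\mu_i,Y\rangle=\langle u_{ij},w\rangle-\langle u_i,\xi_i\rangle$. The case $y_i=j$ is symmetric. Expanding the norms gives
\begin{equation}
\mu_i-D_{kj}=\delta_i+o(\sigma)+O(1),\qquad
\langle\nabla\mu_i,Y\rangle=\delta_i+o(\sigma)+O(1).
\label{eq:expand}
\end{equation}
Average the $\delta_i$ with the weights $1/(2n_{y_i})$, which sum to one. Since $m_k\le2n_k$ and $|x_i|\le\|\xi_i\|$,
\[
\min_i\delta_i\le\sum_i\Bigl[\Bigl(\frac1{2n_{y_i}}-\frac1{m_{y_i}}\Bigr)x_i-\frac{\|\xi_i\|}{2n_{y_i}}\Bigr]
\le-\sum_i\frac{\|\xi_i\|}{n_{y_i}m_{y_i}}\le-c\sigma .
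\]
Finally, $q_i\asymp e^{f-\mu_i}$ implies $\sum_iq_i(\mu_i-\min_{i'}\mu_{i'})\le CQ_{kj}$. By \eqref{eq:expand},
\[
T_{kj}+T_{jk}=\sum_iq_i\langle\nabla\mu_i,Y\rangle\le Q_{kj}\bigl(\min_i\delta_i+o(\sigma)+C\bigr),
\]
which proves \eqref{eq:pair}.

The weights $Q_{kj}$ may have very different sizes, so summing \eqref{eq:pair} is not enough. Put $\vartheta=c_1/(2C_1)$ and $\beta_r=\vartheta^{-(K+1-r)}$ for $r\in[K]$, and define
\[
\Phi=\max_{I\subseteq[K]}\Bigl(\sum_{k\in I}\sigma_k^2-\sum_{r=1}^{|I|}\beta_r^2\Bigr).
\]
Let $I$ be a nonempty maximizer and $r=|I|$. Removing one element shows that $\sigma_k\ge\beta_r\ge2C_1/c_1$ for $k\in I$. Adding one element shows that $\sigma_j\le\beta_{r+1}\le\vartheta\sigma_k$ for $j\notin I$ and $k\in I$. By \eqref{eq:pair}, $T_{kj}+T_{jk}\le0$ for $k,j\in I$, while for $k\in I$ and $j\notin I$,
\[
T_{kj}\le Q_{kj}(C_1-c_1\sigma_k+C_1\sigma_j)\le0 .
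\]
Every function that attains the maximum in $\Phi$ thus has a nonpositive derivative. Hence $\Phi$ is eventually nonincreasing, and all $\sigma_k$ are bounded.
\end{proof}

For later use we record what this gives on every separating trajectory:
\begin{equation}
\nu_i=O(1),\qquad \nu_{ij}=D_{y_ij}+O(1),\qquad \min_{k\ne j}D_{kj}=f+O(1),\qquad
q_{ij}\asymp Q_{y_ij}\asymp e^{f-D_{y_ij}} .
\label{eq:compare}
\end{equation}
Summing \eqref{eq:flow} over a group cancels its internal forces and leaves
\begin{equation}
m_kb_k'=\sum_{j\ne k}Q_{kj}e_{kj}+o(1).
\label{eq:means}
\end{equation}
By Lemma~\ref{lem:growth}(d), every limit point of $\bigl((b_k/f)_k,(Q_{kj}/\gamma^2)_{kj}\bigr)$ along $G$ is an equilibrium. We call it a \emph{limit equilibrium} of the trajectory.

\section{Convergence to neural collapse}
\label{sec:collapse}

Let $L_k=\sum_{y_i=k}\ell_k(z_i)$ be the part of the loss carried by class $k$.

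\begin{theorem}[Neural collapse for all class sizes]\label{thm:collapse}
Let $d\ge K-1$, and let $n_1,\dots,n_K\ge1$ and $\alpha,\varepsilon>0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\lambda>0$, the trajectory from almost every initialization collapses in the sense of \eqref{eq:collapse}.
\item[(b)] Let $\lambda=0$. Outside a null set of initializations, a trajectory along which $L$ falls below $\log2$ collapses if and only if $\liminf_{t\to\infty}L_k/L>0$ for every $k$.
\item[(c)] Let $\lambda=0$, and let $K\le6$ or $d\ge n+K-1$. Outside a null set of initializations, every trajectory along which $L$ falls below $\log2$ collapses.
\end{enumerate}
\end{theorem}

\subsection{The scatter matrix}

Consider the symmetric $d\times d$ matrix $\Sigma=X^{\T}X-Y^{\T}Y$.

\begin{lemma}[Monotonicity]\label{lem:mono}
On a separating trajectory there is $s_0$ such that, for $s\ge s_0$, the form $B$ is nonpositive on $\cF$ and $\Sigma'\succeq2X^{\T}BX\succeq0$.
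\end{lemma}

\begin{proof}
By \eqref{eq:compare}, $\sum_jq_{ij}/\nu_i\ge cQ_{y_i}$ for every sample. The terms of \eqref{eq:A} with denominator $\nu_{ij}$ involve group $k$ only if $y_i=k$ or $j=k$. With \eqref{eq:star}, this gives for every $v\in\cE\oplus\cF$
\begin{equation}
v_{(k)}^{\T}Bv\le-c(Q_k+\lambda)\|v_{(k)}\|^2+\frac Cs\sum_{j\ne k}Q_{kj}\|v_{(k)}\|\bigl(\|v_{(k)}\|+\|v_{(j)}\|+\|v_\cE\|\bigr).
\label{eq:stiff}
\end{equation}
For $v\in\cF$, summing over $k$ gives $v^{\T}Bv\le-(c-C/s)\sum_kQ_k\|v_{(k)}\|^2$, which is nonpositive for large $s$. Since $B$ is symmetric, the mixed terms cancel in the derivative of $\Sigma$, and $\Sigma'=2X^{\T}BX-2Y^{\T}BY$.
\end{proof}

We call a separating trajectory \emph{flat} if $\Sigma(s)$ has at most $K-2$ positive eigenvalues for all $s\ge s_0$.

\begin{proposition}[Collapse unless flat]\label{prop:volume}
A separating trajectory that is not flat collapses.
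\end{proposition}

\begin{proof}
\emph{The shape.} There is a $d\times(K-1)$ matrix $V$ with orthonormal columns such that $\Sigma_V=V^{\T}\Sigma V$ is positive definite at some time $s\ge s_0$, and hence at all later times. Put $X_V=XV$. Then $0\prec\Sigma_V\preceq X_V^{\T}X_V$, so the columns of $X_V$ are a basis of $\cE$. By Lemma~\ref{lem:mono},
\[
(\log\det\Sigma_V)'\ge2\tr\bigl(\Sigma_V^{-1}X_V^{\T}BX_V\bigr)
\ge2\tr\bigl((X_V^{\T}X_V)^{-1}X_V^{\T}BX_V\bigr)=2\tau ,
\]
where $\tau$ is the trace of the form $B$ on $\cE$. Since $B$ annihilates constants, this trace can be computed with the normalized indicator vectors of the groups:
\[
\tau=\sum_{i,j}\frac{q_{ij}}{\nu_{ij}}\Bigl(\frac1{m_{y_i}}+\frac1{m_j}\Bigr)\ge0 .
\]
Let $\Theta_0$ be the lower limit of $s\tau(s)$ along $G$. Integration gives $\log\det\Sigma_V\ge(2\Theta_0-o(1))\log s$. On the other hand, $\det\Sigma_V\le R^{2(K-1)}\le Cs^{2(K-1)}$. Therefore $\Theta_0\le K-1$.

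Take a sequence in $G$ that realizes $\Theta_0$, and a subsequence that gives a limit equilibrium $(x,\omega)$. If $\omega_{kj}>0$, then $D_{kj}/s\to\gamma^2$ along it, so $\Theta_0=\Theta(\omega)$. By Theorem~\ref{thm:trace}, all distances in $x$ equal one. Since the rows of $U$ have mean zero,
\[
\frac1m\sum_{k<j}m_km_j\frac{D_{kj}^2}{f^2}=\frac{\|X\|^2}{f^2}\longrightarrow\gamma^{-2}.
\]
This limit holds along all times, and the subsequence identifies it as $\frac1m\sum_{k<j}m_km_j$. Each ratio $D_{kj}/f$ is at least $1-o(1)$, so all of them tend to one.

\emph{The edge lengths.} Regard $D=(D_{kj})$ and $Q=(Q_{kj})$ as vectors indexed by unordered pairs. We now know that $\langle e_{kj},e_{kl}\rangle\to\frac12$ for distinct $k,j,l$. Thus \eqref{eq:means} gives $D'=HQ+o(1)$, where $H$ is the symmetric positive definite matrix with
\[
w^{\T}Hw=\sum_k\frac1{2m_k}\Bigl[\sum_{j\ne k}w_{kj}^2+\Bigl(\sum_{j\ne k}w_{kj}\Bigr)^2\Bigr].
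\]
The positive vector $\pi_{kj}=m_km_j$ satisfies $H\pi=m\mathbf 1$. Let $\bar D$ be the mean of $D$ with weights $\pi$, and put $w=D-\bar D\mathbf 1$. Then $\langle H^{-1}w,\mathbf 1\rangle=0$, so
\[
\tfrac12\langle w,H^{-1}w\rangle'=\langle w,Q\rangle+o(\|w\|).
\]
By \eqref{eq:compare}, $\sum Q_{kj}(D_{kj}-\min D)\le C$. Also $\sum Q_{kj}\to1$, and $\bar D-\min D\ge c\|w\|$ because $\pi$ is positive. The derivative is therefore at most $C-c\|w\|$ for large $s$, so $w$ is bounded. Hence $D_{kj}=f+O(1)=\log t+O(1)$ for every pair.

\emph{The features of one class.} On the segment between two features of class $k$, the distance to $a_k$ is bounded, the distances to the other prototypes are $\log t+O(1)$, and their softmax probabilities satisfy $p_j\asymp1/t$. The Hessian of $g_k$ lies between $\varepsilon^2g_k^{-3}I$ and $g_k^{-1}I$. By convexity of the log-sum-exp,
\[
\nabla^2\ell_k\succeq\sum_{j\ne k}p_j(\nabla^2g_k-\nabla^2g_j)\succeq\frac ct\,I
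\]
on this segment for large $t$. Thus $\frac d{dt}\|z_i-z_{i'}\|^2\le-\frac{2c}t\|z_i-z_{i'}\|^2$. The remaining parts of \eqref{eq:collapse} are in Theorem~\ref{thm:confine}.
\end{proof}

\subsection{Flat trajectories}

Put $r=d-K+2\ge1$. We show that, unless a class becomes idle, a flat trajectory approaches a subspace of dimension $K-2$ so fast that this can happen only on a null set.

\begin{lemma}[Fast decay]\label{lem:decay}
Let a trajectory be flat, and suppose that $\lambda>0$ or that none of its limit equilibria has an idle class. Then there is a $d\times r$ matrix $W$ with orthonormal columns such that $\|UW\|=O((\log t)^{-\kappa})$ for every $\kappa>0$.
\end{lemma}

\begin{proof}
For each $s\ge s_0$, the $r$-dimensional subspaces on which $\Sigma(s)$ is nonpositive form a nonempty compact set. These sets decrease with $s$ by Lemma~\ref{lem:mono}, so they have a common element. Let the columns of $W$ be an orthonormal basis of it. Each column $v$ of $UW$ satisfies $v'=Bv$ and $\|v_\cE\|\le\|v_\cF\|$. Put $\eta_k=\|v_{(k)}\|$ and $\eta=\max_k\eta_k$, so that $\|v\|\le C\eta$. By \eqref{eq:stiff},
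\[
\eta_k'\le(Q_k+\lambda)\bigl(-c\eta_k+C\eta/s\bigr)
\]
wherever $\eta_k>0$. In particular $\eta$ is eventually nonincreasing. By hypothesis, $Q_k+\lambda$ has a positive lower limit along $G$, so its integral over $[s,2s]$ is at least $cs$ for large $s$. Integrating the inequality over this interval gives
\[
\eta(2s)\le\bigl(e^{-cs}+C/s\bigr)\eta(s).
\]
Hence $\eta=O(s^{-\kappa})$ for every $\kappa$, and $s\asymp\log t$.
\end{proof}

\begin{lemma}[Fast decay is exceptional]\label{lem:null}
The separating trajectories that satisfy the conclusion of Lemma~\ref{lem:decay} start in a null set.
\end{lemma}

\begin{proof}
Fix an integer $M$. In this proof constants depend only on $M$ and the parameters of the model. We will choose $\kappa$ depending on $M$, and $t_1$ will be any sufficiently large integer. Let $\mathcal B$ be the set of values $U(t_1)$ of those trajectories that satisfy, for some $W$ and all $t\ge t_1$,
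\[
\cL\le\frac Mt,\qquad \min_{j\ne y_i}\nu_{ij}\ge\frac{\log t}M\ \text{ for all }i,\qquad
A\preceq0\text{ on }\cF,\qquad \|UW\|\le(\log t)^{-\kappa}.
\]
Each trajectory in the statement satisfies these conditions for some $M$ and all large $t_1$. Since the flow consists of diffeomorphisms, it suffices to show that $\mathcal B$ is null. Let $\mathcal B_0$ be the subset obtained with one fixed matrix $W=W_0$.

Take two trajectories $U,\tilde U$ through $\mathcal B_0$, and put $\delta=\|\tilde U-U\|$ and $\delta_1=\delta(t_1)$. On the unit ball about $U(t)$ we have $p_{ij}\le C/t$ and $\nu_{ij}\ge c\log t$. The log-sum-exp, the functions $\nu_i$ and the compactness term are convex. Hence, on this ball,
\[
\nabla^2\cL\succeq-\sum_{i,j}p_{ij}\nabla^2\nu_{ij}\succeq-\frac{\Lambda}{t\log t}\,I
\]
for a constant $\Lambda>0$. Gronwall's inequality, applied until $\delta$ first reaches one, gives
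\[
\min\{1,\delta(t)\}\le(\log t)^\Lambda\delta_1\qquad(t\ge t_1).
\]
The part of $A$ that comes from $L$, and its derivative with respect to $U$, have norm at most $C/t$ on the unit balls about $U(t)$ and $\tilde U(t)$. The rest of $A$ is constant. Therefore $\|A(\tilde U)-A(U)\|\le Ct^{-1}\min\{1,\delta\}$.

The matrix $Z=(\tilde U-U)W_0$ satisfies $\dot Z=A(U)Z+F$ with $F=(A(\tilde U)-A(U))\tilde UW_0$. The bounds above give
\[
\|Z\|\le2(\log t)^\Lambda\delta_1,\qquad \|F\|\le Ct^{-1}(\log t)^{\Lambda-\kappa}\delta_1 .
\]
Let $\varphi=\|Z_\cE\|^2-\|Z_\cF\|^2$. Since $A$ is nonnegative on $\cE$ and nonpositive on $\cF$,
\[
\dot\varphi=2\langle Z_\cE,AZ_\cE\rangle-2\langle Z_\cF,AZ_\cF\rangle+2\langle Z_\cE-Z_\cF,F\rangle\ge-2\|Z\|\|F\| .
\]
Also $\varphi\to0$, because $Z\to0$. Choose $\kappa=2\Lambda+2$. For large $t_1$,
\[
\varphi(t_1)\le C\delta_1^2\int_{t_1}^\infty\frac{dt}{t(\log t)^2}\le\frac{\delta_1^2}2 .
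\]
At time $t_1$ write $\delta_1^2=\|Z_\cE\|^2+\rho^2$, so that $\|Z_\cF\|\le\rho$. The last inequality gives $\|Z_\cE\|^2\le3\rho^2$. Thus on $\mathcal B_0$ the $(K-1)r$ coordinates of $XW_0$ are a Lipschitz function of the orthogonally complementary coordinates.

Finally, $\mathcal B$ is obtained from $\mathcal B_0$ by applying, for each $r$-dimensional subspace, one orthogonal map that carries the span of $W_0$ to it. These maps can be chosen smoothly on each chart of the Grassmannian, whose dimension is $r(d-r)=r(K-2)$. Hence $\mathcal B$ is covered by countably many Lipschitz images of subsets of a Euclidean space of dimension
\[
(m-1)d-(K-1)r+(K-2)r=(m-1)d-r ,
\]
and it is null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
(a) Almost every trajectory separates by Proposition~\ref{prop:sep}. The flat ones start in a null set by Lemmas~\ref{lem:decay} and~\ref{lem:null}, and the others collapse by Proposition~\ref{prop:volume}.

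(b) The trajectory separates, and $L_k/L\asymp Q_k$ by \eqref{eq:compare}. If it collapses, then $Q_{kj}\asymp1$ for all pairs, so the condition is necessary. Conversely, the condition excludes idle classes from the limit equilibria, and we conclude as in (a).

(c) If $K\le6$, Proposition~\ref{prop:idle} excludes idle classes. If $d\ge n+K-1=m-1$, almost every $U(0)$ has rank $m-1$, and the linear equation $\dot U=AU$ preserves the rank. The columns of $U$ then span $\cE\oplus\cF$ at all times. So $\Sigma$ has $K-1$ positive eigenvalues, and Proposition~\ref{prop:volume} applies.
\end{proof}

\section{Discussion and conclusion}

All asymptotic margins of the head \eqref{eq:head} are zero, so no class loss is coercive when the head is fixed \cite{gerek}. Joint training nevertheless keeps each training feature in a ball of fixed radius about its moving prototype. The reason is visible in \eqref{eq:pair}. A large offset lowers the smallest margin between two classes in proportion to its length, and the softmax concentrates the gradient on the samples with the smallest margins.

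The same effect explains why the class sizes do not change the limiting shape. Each group moves as one point of mass $m_k$, and the squared size of the configuration is $\frac1m\sum_{k<j}m_km_jD_{kj}^2$ up to a bounded error. For a given smallest distance, this is least at the regular simplex for all masses. The trace inequality is what turns this static fact into a statement about the flow.

Several cases remain open. For $\lambda=0$ we have not proved that almost every trajectory passes below $\log2$. For $\lambda=0$, $K\ge7$ and $K-1\le d<n+K-1$, we have not proved that the trajectories with an idle class start in a null set. Any $\lambda>0$ removes both restrictions. Our theorems concern gradient flow with unconstrained features and a fixed common aperture. They do not cover learned axes or apertures, and they do not settle the corresponding question for the affine head.

\appendix
\section{Proof of Proposition~\ref{prop:sep}(b)}
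\label{app:sep}

\begin{proof}
\emph{Critical points.} We first show that, for $\lambda>0$ and any number of classes, all features and prototypes coincide at a critical point of $\cL$. For one class this is clear. Otherwise put $\Delta_i=\sum_{j\ne y_i}p_{ij}(\nu_i^{-1}-\nu_{ij}^{-1})$. The vectors $(u_{ik},\varepsilon/\nu_{ik})\in\R^{d+1}$ have unit length. The Cauchy--Schwarz inequality and $\dot z_i=0$ give
\[
0\le\sum_{j\ne y_i}p_{ij}\Bigl(1-\langle u_i,u_{ij}\rangle-\frac{\varepsilon^2}{\nu_i\nu_{ij}}\Bigr)
=\Bigl\langle u_i,\sum_{j\ne y_i}p_{ij}(u_i-u_{ij})\Bigr\rangle+\frac{\varepsilon^2\Delta_i}{\nu_i}
=\frac{\varepsilon^2\Delta_i-\lambda\|\xi_i\|^2}{\nu_i}.
\]
Hence $\Delta_i\ge0$. Write $U=U_0+U_1$, where $U_0$ is obtained by moving each feature to its prototype. Since $AU=0$ and $A$ is symmetric,
\[
0=\langle AU,U_0-U_1\rangle=\sum_{i,j}\frac{p_{ij}}{\nu_{ij}}\|a_{y_i}-a_j\|^2+\sum_i(\Delta_i+\lambda)\|\xi_i\|^2 ,
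\]
which proves the claim.

\emph{Clusters.} Along any trajectory $\cL$ is nonincreasing, so the $\xi_i$ and $\nabla\cL$ are bounded. Since $\int_0^\infty\|\dot U\|^2dt<\infty$, we have $\|U\|=O(\sqrt t)$. As $\dot U$ is Lipschitz in time, we also have $\nabla\cL\to0$. From any sequence of times tending to infinity, extract a subsequence on which every $\xi_i$ converges and every $a_k-a_j$ converges or tends to infinity in norm. The classes then split into clusters that stay at bounded distances, and the probabilities $p_{ij}$ between clusters tend to zero. Up to translation, each cluster $J$ converges to a critical point of the objective $\cL_J$ formed from its own classes and samples. By the first step, $\xi_i\to0$ along the whole trajectory, and the only possible limit points of $\|a_k-a_j\|$ are $0$ and $\infty$. By continuity, each of these distances tends to one of the two values. This defines a partition of the classes. If all its parts are singletons, the trajectory separates.

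\emph{The other partitions.} Fix a partition with a part of size at least two. When the points of each cluster coincide, the derivative of $-\nabla\sum_J\cL_J$ is multiplication by a block diagonal matrix $A_0$. Its blocks are given by \eqref{eq:A} with $p_{ij}=1/|J|$ and $\nu_{ij}=\nu_i=\varepsilon$. A vector that is constant on each group, but not on each cluster, shows that $A_0$ has a positive eigenvalue. Let $\theta$ be the smallest one, and let $\Pi$ be the orthogonal projection onto the sum of the positive eigenspaces.

Let $\mathcal O_\rho$ be the set of configurations in which each cluster has diameter at most $\rho$ and different clusters are at least $1/\rho$ apart. Write $-\nabla\cL(U)=A_0U+F(U)$. For small $\rho$, the map $F$ is $\theta/4$-Lipschitz on $\mathcal O_\rho$. Indeed, the diameter conditions define a convex set on which the Hessian of $\sum_J\cL_J$ differs from $-A_0$ by $O(\rho)$. The remainder
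\[
\cL-\sum_J\cL_J=-\sum_J\sum_{y_i\in J}\log\Bigl(1-\sum_{j\notin J}p_{ij}\Bigr)
\]
has first and second derivatives of size $O(e^{-1/\rho})$ within distance one of $\mathcal O_\rho$. The bound on its second derivatives handles pairs of configurations at distance at most one, and the bound on its first derivatives handles all other pairs.

Consider two trajectories that stay in $\mathcal O_\rho$ from an integer time $t_1$ on. Let $Z$ be their difference and $\varphi=\|\Pi Z\|^2-\|(I-\Pi)Z\|^2$. Whenever $\varphi>0$,
\[
\dot\varphi\ge2\theta\|\Pi Z\|^2-\tfrac\theta2\|Z\|^2\ge\theta\varphi .
\]
If $\varphi(t_1)>0$, then $Z$ would grow exponentially, contradicting $\|Z\|=O(\sqrt t)$. So $\varphi(t_1)\le0$, and the values at time $t_1$ of all such trajectories lie on a Lipschitz graph of positive codimension. Pulling back by the flow and taking the union over all $t_1$ and all partitions gives a null set, outside which every trajectory separates.
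\end{proof}

\end{document}
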